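\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\Lt}{\mathcal{L}_t}
\newcommand{\At}{\mathcal{A}_t}
\newcommand{\D}{\mathbb{D}}
\newcommand{\inter}[2]{\mathopen{[}#1,#2\mathclose{[}}

\title{Passive Learning of Symbolic Automata,\\ One Transition at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A symbolic automaton over a monotonic algebra reads letters from an ordered,
possibly infinite alphabet, and its transitions carry intervals. Habermehl and
Loulergue introduced SAI, which learns such automata from labeled words by
merging, promoting and splitting, and showed that it has polynomial
characteristic samples computable in polynomial time. We give a simpler proof
of this theorem, for the same algorithm and the same samples. The point at which
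SAI splits an interval has a closed form: it is the first letter that the sample
tells apart from a smaller one. As a result, the three operations reduce to a
single one, adding a transition that is never revised. The theorem then follows
by checking the guard and the target of one transition.

\keywords{Symbolic automata \and Passive learning \and Characteristic samples}
\end{abstract}

\section{Introduction}\label{sec:intro}

Symbolic finite automata (SFA) describe languages over large or infinite
alphabets by placing predicates on their transitions~\cite{DV}. Over a
\emph{monotonic} algebra the alphabet is totally ordered and the predicates are
built from intervals, as happens with character ranges or time delays.

A passive learner receives positive and negative examples of an unknown language
and has to produce an automaton. The usual guarantee for such a learner is a
\emph{characteristic sample}: a set of examples that forces a correct answer,
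whatever other correct examples accompany it~\cite{Gold,dlH}. Over a finite
alphabet, the state-merging algorithm RPNI has characteristic samples of
polynomial size~\cite{RPNI}. For SFA the learner must also find the intervals.
Fisman, Frenkel and Zilles~\cite{FFZ} achieved this by a reduction to finite
alphabets, and Verwer, de Weerdt and Witteveen~\cite{VWW} learned real-time
automata by combining merges with splits of intervals. Building on the latter
work, Habermehl and Loulergue~\cite{HL} defined the algorithm SAI for all
monotonic algebras. Their main theorem is that SAI has polynomial characteristic
samples, computable in polynomial time.

In this paper we give a simpler proof of that theorem. We first show that, on
every sample, SAI amounts to a loop that adds one transition per round and never
changes it. The upper bound of the new guard is given by a formula, so trial
splits and the unfinished part of the automaton drop out of the analysis.
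Termination and consistency are immediate for this loop. Identification needs
just one hypothesis on the sample, which is visibly preserved when examples are
added. Viewing state merging as insertion of transitions is an idea we take from
Bohn and L\"oding~\cite{BL}, who use it over finite alphabets. Our observation is
that it absorbs splitting as well.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:learning} recalls SAI
and presents the loop, and Section~\ref{sec:properties} contains the proofs,
which use no result of~\cite{HL}. Section~\ref{sec:comparison} discusses earlier
work and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symbolic Automata}

A \textbf{monotonic algebra} has a domain $\D$ of letters, totally ordered by
$\prec$, with a least letter $d_{-\infty}$. An extra symbol $d_\infty\notin\D$
lies above all letters. The predicates are the Boolean combinations of intervals
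$\inter{a}{b}=\{d\in\D : a\preceq d\prec b\}$, and $\top$ stands for
$\inter{d_{-\infty}}{d_\infty}$. We count one unit for storing a letter or
comparing two letters.

\begin{definition}
A (deterministic, neat) \textbf{SFA} has finitely many states, an initial state,
a set of final states, and finitely many transitions $(p,\inter{a}{b},q)$. The
\textbf{guards} $\inter{a}{b}$ leaving a state are nonempty and pairwise
disjoint. The SFA is \textbf{complete} if they cover $\D$ at every state.
\end{definition}

Nondeterminism and arbitrary predicates give no further languages, because the
finitely many endpoints in an automaton cut $\D$ into intervals that act as the
letters of a finite alphabet.

Words are compared in \textbf{shortlex} order: by length, then
lexicographically. An \textbf{access word} of a state is a word leading to it
from the initial state. Since guards contain their lower bounds, every reachable
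state has a least access word.

We write $\Lt$ for the target language and $\At$ for its minimal automaton, that
is, a complete SFA for $\Lt$ with the fewest states and, subject to this, the
fewest transitions. Its sets of states and transitions are $Q_t$ and $\Delta_t$,
of sizes $n$ and $m$. We use only the following facts, without which a state or
a transition could be saved:
\begin{itemize}
\item every state $q$ is reachable, and we call its least access word $\tau_q$;
\item any two states are \textbf{distinguished} by a word, which is accepted
  from exactly one of them;
\item adjacent guards $\inter{a}{b}$ and $\inter{b}{b'}$ leaving the same state
  have different targets.
\end{itemize}

\subsection{Automata Learning}

A \textbf{sample} $S=(S_+,S_-)$ is a pair of disjoint finite sets of words, the
positive and negative \textbf{examples}. Their total length is $\|S\|$. The
sample is \textbf{labeled by} a language if that language contains $S_+$ and
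avoids $S_-$. An automaton for such a language is \textbf{consistent} with $S$.

\begin{definition}
A sample labeled by $\Lt$ is \textbf{characteristic} for $\Lt$ and a given
learner if the learner returns an automaton for $\Lt$ on every sample that
contains it and is labeled by $\Lt$. A learner \textbf{efficiently identifies}
SFA if it runs in polynomial time and every $\Lt$ has a characteristic sample of
size polynomial in $n+m$, computable from $\At$ in polynomial time.
\end{definition}

\section{Learning SFAs}\label{sec:learning}

\subsection{The SAI Algorithm}\label{sec:sai}

We recall the algorithm of~\cite{HL}, describing each operation by its effect.
SAI maintains a deterministic automaton that can read every example. A state is
marked accepting if a positive example ends there and rejecting if a negative
one does, so it may carry both marks. As in~\cite{LPP}, some states are
\emph{red}, and their non-red successors are \emph{blue}. The non-red states
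form disjoint \emph{chains}: paths with all guards $\top$, each entered by one
transition and just long enough for the examples that enter it. At the start the
whole automaton is one such path, and only its initial state is red.

Three operations apply to a blue state $s$ entered by
$\delta=(p,\inter{a}{b},s)$.
\begin{itemize}
\item \emph{Merging} $s$ with a red state $q$ redirects $\delta$ to $q$ and folds
  the chain of $s$ into the rest of the automaton. The examples that took
  $\delta$ now continue from $q$ along the existing guards. Where they meet a
  state with no outgoing transition, a chain is created or lengthened for them.
\item \emph{Promoting} $s$ colors it red.
\item \emph{Splitting} $\delta$ at $c$ replaces $\delta$ and its chain by two
  transitions from $p$, with guards $\inter{a}{c}$ and $\inter{c}{b}$, each
  entering a chain of its own.
\end{itemize}

If an example takes a transition from a red state to a non-red one, its
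\emph{tail} is its suffix starting with the letter read on that transition. The
\emph{test} of SAI fails if a red state carries both marks, or if a positive and
a negative example take the same such transition with the same tail.

As long as there is a blue state, SAI picks the one with the least access word.
It performs the first merge whose result passes the test, trying the red states
in any order. Failing that, it promotes the state if the result passes. Failing
that too, it splits the incoming transition at the largest first letter $c$ of
one of its tails such that promoting the target of $\inter{a}{c}$ would
pass.\footnote{The pseudocode in~\cite{HL} scans the candidates upwards until one
fails. If none fails, the last one is used, as in the text and the worked example
of~\cite[Sect.~3.4]{HL}.} When all states are red, SAI returns the automaton,
whose final states are those marked accepting.

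\subsection{One Transition at a Time}

The \textbf{core} $H$ consists of the red states and the transitions between
them. For a word $w$, write $w=xz$ where $x$ is the longest prefix that $H$ can
read, let $p$ be the state reached by $x$, and put
\[ H(w)=(p,z). \]
If $z\neq\varepsilon$, we say that $w$ is \textbf{stuck} at $p$.

\begin{definition}
The core $H$ is \textbf{compatible} if $H(w)\neq H(w')$ for all $w\in S_+$ and
$w'\in S_-$. Two letters $t\prec t'$ \textbf{clash} at $p$ if there are examples
$w,w'$ with opposite labels and a word $z$ such that $H(w)=(p,tz)$ and
$H(w')=(p,t'z)$.
\end{definition}

The test of SAI is exactly compatibility of the core: its two clauses look for a
shared value $(p,z)$ with $z=\varepsilon$ and with $z\neq\varepsilon$,
respectively.

Let $u_p$ be the least access word of $p$ in $H$, and let $a_p$ be the least
letter that $H$ cannot read from $p$, if there is one.
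Algorithm~\ref{alg:rounds} is the loop announced in the introduction. It adds
the guards at each state from left to right, so $H$ reads from $p$ exactly the
letters below $a_p$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$H\gets$ the initial state, with no transition\;
\While{some example is stuck}{
  $p\gets$ the state with least $u_pa_p$ among those where an example is
    stuck\label{l:source}\;
  $c\gets$ the least letter that clashes at $p$ with a smaller one, or
    $d_\infty$ if there is none\label{l:guard}\;
  $q\gets$ the first state of $H$ such that adding $(p,\inter{a_p}{c},q)$ keeps
    $H$ compatible, or a new state if there is none\label{l:target}\;
  add $(p,\inter{a_p}{c},q)$ to $H$\;
}
\Return{$H$, a state being final if a positive example ends there}
\caption{SAI, seen from its core}\label{alg:rounds}
\end{algorithm}

Take for instance the sample of~\cite[Fig.~4]{HL} over $\mathbb{N}$, with
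$S_+=\{0,\ 0\cdot100\}$ and $S_-=\{\varepsilon,\ 100,\ 0\cdot0\}$. The letters
$0$ and $100$ clash at the initial state $q_0$. A loop on $\inter{0}{100}$ would
identify $\varepsilon$ with $0$, so the first round adds
$(q_0,\inter{0}{100},q_1)$ with $q_1$ new. The other three rounds add
$(q_0,\inter{100}{\infty},q_0)$, $(q_1,\inter{0}{100},q_0)$ and
$(q_1,\inter{100}{\infty},q_1)$.

\section{Properties of SAI}\label{sec:properties}

We begin with two lemmas that hold for every sample. The first identifies SAI
with Algorithm~\ref{alg:rounds}, and the second gives running time and
consistency. We then turn to characteristic samples.

\begin{lemma}\label{lem:rounds}
SAI builds its core as Algorithm~\ref{alg:rounds} does, using one or two
iterations per round. The core stays compatible, and each added transition is
taken by a previously stuck example.
\end{lemma}

\begin{proof}
We show along the way that, between rounds, every transition from a red state
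$p$ to a blue state has guard $\inter{a_p}{d_\infty}$ and is taken by some
example. This holds at the start, when $H$ is compatible because
$S_+\cap S_-=\emptyset$. It implies that SAI stops if no example is stuck, and
otherwise picks the blue successor of the state $p$ of line~\ref{l:source}. Let
$c$ be as in line~\ref{l:guard}.

Suppose we split at $c'$ and promote the target $s$ of $\inter{a_p}{c'}$, where
$c'=d_\infty$ means promoting without a split. Each value $H(w)=(p,tz)$ with
$t\prec c'$ becomes $(s,z)$, and no other value changes. The result is thus
compatible if and only if no two letters below $c'$ clash at $p$, that is,
\begin{equation}\label{eq:cut}
  \text{the promotion passes the test}\iff c'\preceq c .
\end{equation}
If $c\neq d_\infty$, every merge on the unsplit guard fails too, since it gives
the same value to the two examples of a clash. So SAI splits at $c$, unless
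$c=d_\infty$. Either way, the least blue state is now entered from $p$ with
guard $\inter{a_p}{c}$, and it can be promoted by~\eqref{eq:cut}. SAI performs
the first merge that passes, or else this promotion. This is
line~\ref{l:target}, and the new core is compatible.

If there was no split, we already know that a stuck example takes the added
transition. If there was one, the two examples of the clash defining $c$ take
one half each. Apart from the upper half $\inter{c}{d_\infty}$, any new
transition from a red state to a blue one has guard $\top$ and exists because
some example takes it. The invariant is therefore restored.\qed
\end{proof}

\begin{lemma}\label{lem:time}
SAI runs in polynomial time and returns an SFA consistent with $S$.
\end{lemma}

\begin{proof}
Each round lets the core read at least one more letter of some example, so there
are at most $\|S\|$ rounds. Every transition is taken by an example, so the
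automaton has size $O(\|S\|)$. An iteration tries $O(\|S\|)$ operations, each
carried out and tested by running the examples.\footnote{In~\cite{HL} a merge is
programmed recursively, by cutting the chain along the guards of the red state
that absorbs it. This is polynomial as well. Every call removes a state, and a
call cuts a chain only when it moves some prefix of an example to a red state,
which happens at most $\|S\|$ times.} At the end the core is compatible and reads
all examples, so no negative example ends in the same state as a positive
one.\qed
\end{proof}

The \textbf{kernel} of $\At$ is the set of words
\[
  K=\{\tau_q : q\in Q_t\}\ \cup\ \{\tau_pa : (p,\inter{a}{b},r)\in\Delta_t\}.
\]
A sample labeled by $\Lt$ is \textbf{separating} if it contains $K$ and, whenever
$x,y\in K$ reach different states of $\At$, it contains two words $xz$ and $yz$
with opposite labels.

\begin{theorem}\label{thm:main}
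On every separating sample, SAI returns $\At$ up to the names of the states.
There is a separating sample, computable from $\At$ in polynomial time, with at
most $(m+n)(n-1)$ words (two if $n=1$), all of length less than $2n$. Hence SAI
has polynomial characteristic samples computable in polynomial time, and it
efficiently identifies SFA over every monotonic algebra.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:rounds} on a separating sample. We show by induction on
the rounds that
\begin{quote}
$H$ is a part of $\At$, and $H$ reads $\tau_q$ for each of its states $q$.
\end{quote}
Here a \emph{part} has the initial state of $\At$ and some of its other states
and transitions. Any part $H$ is compatible, because $H(w)$ determines the state
that $w$ reaches in $\At$.

The claim holds at the start. Assume it holds now, so that $u_q=\tau_q$ for all
$q$ in $H$. If a state $q$ of $H$ lacks some of its transitions, then $a_q$ is
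the lower bound of the first missing guard, and $\tau_qa_q\in K$ is an example
stuck at $q$. As all states of $\At$ are reachable, the loop therefore continues
until $H$ is all of $\At$. For the same reason, the word $\tau_pa$ selected in
line~\ref{l:source}, where $a=a_p$, is the least word that $H$ cannot read. Let
$(p,\inter{a}{b},r)$ be the corresponding transition of $\At$. We check that the
round adds it.

\emph{The guard.} Two letters of $\inter{a}{b}$ cannot clash at $p$, since the
two examples would reach the same state of $\At$. So $c\succeq b$. If
$b\neq d_\infty$, the kernel words $\tau_pa$ and $\tau_pb$ reach different states
of $\At$, so $a$ and $b$ clash at $p$ by separation. Thus $c=b$.

\emph{The target.} Choosing a state $q\neq r$ of $H$ would send the kernel words
$\tau_pa$ and $\tau_q$ to the same state, which by separation is not compatible.
If $r$ is in $H$, choosing it gives a part of $\At$, so $r$ is chosen. Otherwise
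a new state is created, and we name it $r$. In this case $H$ could not read
$\tau_r$, and $\tau_r$ is at most $\tau_pa$, so $\tau_r=\tau_pa$ and the new core
reads $\tau_r$.

This completes the induction. The output has the states and transitions of
$\At$. It also has the same final states, by Lemma~\ref{lem:time}, since every
$\tau_q$ is an example.

To build a separating sample, let $z_{q,q'}=z_{q',q}$ be a shortest word
distinguishing $q\neq q'$, let $z_{q,q}=\varepsilon$, and let $[x]$ be the state
of $\At$ reached by $x$. The set
\[
  CS=\{\,x\,z_{[x],q} : x\in K,\ q\in Q_t\,\},
\]
labeled by $\Lt$, is separating: for $x,y\in K$ take $z=z_{[x],[y]}$. So is every
larger sample labeled by $\Lt$, and hence $CS$ is characteristic. If $n=1$, then
$CS=\{\varepsilon,d_{-\infty}\}$. If $n\geq2$, then $\varepsilon$ distinguishes
$[x]$ from some other state, so the choice $q=[x]$ is redundant and
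$|CS|\leq(m+n)(n-1)$.

Finally, rounding each letter down to the nearest lower bound of a guard of
$\At$ changes no run. We may thus treat $\At$ as an ordinary complete automaton
with $n$ states and at most $m$ letters. Breadth-first search on its states, and
on its pairs of states, finds the words $\tau_q$ and $z_{q,q'}$ in polynomial
time. All of them have length less than $n$; for distinguishing words this is
Moore's classical bound~\cite{Moore}.\qed
\end{proof}

\noindent\emph{Remark.} For $n=1$, the sample $\{\varepsilon\}$ proposed
in~\cite{HL} needs a second word when $\Lt=\D^*$. Given only the positive example
$\varepsilon$, SAI creates no transition and accepts nothing else.

\section{Comparison to Previous Work}\label{sec:comparison}

The closest work is that of Habermehl and Loulergue~\cite{HL}, which contains
the only earlier proof for SAI that we know of. The algorithm and the theorem
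are theirs. For $n\geq2$ our set $CS$ is their sample, and the use of the pairs
$(\tau_pa,\tau_pb)$ and $(\tau_pa,\tau_q)$ to fix a guard and a target also comes
from them. Their proof follows the full automaton through the three operations.
For each transition it examines merging and promoting before the split, splits
above, below and at the correct bound, and merging and promoting after the
split. Additional examples are then handled by an appeal to the fixed order of
operations, and termination by counting operations of each kind.

Here all splits and promotions are settled at once by
equivalence~\eqref{eq:cut}, which does not mention the target. After
Lemma~\ref{lem:rounds}, identification involves no colors, folding, provisional
guards or undone operations. Termination comes from one increasing quantity, the
number of sample letters read by the core. Additional examples need no separate
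argument, and the uniqueness of the minimal automaton, which~\cite{HL} takes
from~\cite{FFZ}, is not used.

Two further ingredients are borrowed. The algorithm Sprout of Bohn and
L\"oding~\cite{BL} recasts RPNI as insertion of transitions in order to learn
$\omega$-automata, and our stuck words and compatibility are the finite-word
forms of their escaping words and consistency. Their alphabet is finite, so
nothing there corresponds to line~\ref{l:guard}. The kernel and the separation
condition follow the classical analysis of RPNI~\cite{RPNI}, with each interval
represented by its least letter as in~\cite{MM,FFZ}.

Fisman, Frenkel and Zilles~\cite{FFZ} prove that the same class is efficiently
identifiable by a different learner. It filters the sample, calls a learner for
finite automata, and turns letters back into intervals. Their theorem does not
apply to SAI. Splitting is due to Verwer, de Weerdt and Witteveen~\cite{VWW}. As
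explained in~\cite{HL}, their characteristic samples are produced by repeated
runs of the learner and are not given explicitly.

\section{Conclusion and Future Work}\label{sec:conclusion}

SAI extends each guard up to the first clash and sends it to the first
compatible state. A sample that separates the kernel makes both choices correct.
Since Lemma~\ref{lem:rounds} holds for every sample, Algorithm~\ref{alg:rounds}
can also serve as an implementation of SAI that stores only the core. It would
be interesting to know which non-monotonic algebras admit a rule like
line~\ref{l:guard}, recovering the next guard from the clashes between letters.

\end{document}
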